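# Assessing near linearity in high dimensions

Claude

*Autonomous unpublished manuscript*

## Summary

The nonlinear variation of a function of $d$ independent inputs is the mean squared error of its best linear approximation. We determine how well it can be estimated from $n$ random evaluations when it is a fraction $\rho$ of the variance. The inputs have eight moments, and the function is arbitrary apart from a bound on the kurtosis of its nonlinear part. For large $d$ and $\rho\le1/2$, the minimax relative error has order $\min(1,\nu^{-1/2})$, where $\nu=n-d+d\sqrt\rho$ if $n>d$, and $\nu=\rho^2n^2d^2/(d-n+1+d\sqrt\rho)^3$ if $n\le d$. One estimate attains this order for all large $\nu$, without knowing $\rho$.

With $n\le d$ evaluations, which a linear function ordinarily fits exactly, the smallest detectable $\rho$ has order $\min(1,(d-n+1)^{3/2}/(nd))$. At $n=d$ this is $d^{-2}$, where quasi-regression guarantees $d^{-1/2}$. When $\rho\to0$, $d\sqrt\rho\to\infty$ and $n-d=O(d\sqrt\rho)$, we also find the exact local asymptotic minimax variance. It is the same as for a linear model with Gaussian noise.

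## 1 Introduction

Owen (2000) asked how to measure the linearity of a function of very many variables, and compared two answers. Least squares regression needs more evaluations $n$ than there are variables $d$. Bias corrected quasi-regression works with $n$ far below $d$. His analysis keeps the nonlinear share $\rho$ of the variance away from zero. Yet the functions of greatest interest are nearly linear, like the mortgage integrand of Caflisch, Morokoff & Owen (1997) that prompted the question. For them, an estimate is informative only if its error is small compared with $\rho$.

Neither method is well suited to this. Quasi-regression subtracts two nearly equal numbers, and its error bound $\sqrt{n+d}/n$ does not shrink with $\rho$. Regression has error proportional to $\rho$, but leaves no residuals when $n\le d$. So we ask: how slight a nonlinearity can $n$ random evaluations reveal, and how accurately can they measure it?

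We answer with an effective number $\nu$ of residual degrees of freedom, which can be large even when the actual number is zero. At $n=d$ it is about $d\sqrt\rho$. The information lies in the components of the response along the smallest singular vectors of the design, where a linear function has little energy.

The difficulty is that the nonlinear residual is a deterministic function of the design points. It might conceivably avoid those few singular vectors. We show that, under a fourth moment condition, it cannot.

The absolute error $\sqrt{n+d}/n$ is due to Dicker (2014) for Gaussian linear models. Verzelen & Gassiat (2018) give the corresponding minimax theory, and Kong & Valiant (2018) extend the bound to misspecified models. Janson, Barber & Candès (2017) and Dicker & Erdogdu (2016) already weight the singular components of the response, for linear models with independent noise. Our estimate follows that idea, but we have not found its rate in the literature even for those models. Fleming & Yoshida (2020) show that order $d$ random points are needed to test linearity when departures of arbitrarily small amplitude count.

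That a nonlinear residual acts like noise in ridge regression is known in other regimes; see Mei & Montanari (2022) and Misiakiewicz & Saeed (2024). Cacciapuoti, Maltsev & Schlein (2013) study the smallest singular values of square matrices with independent entries. We need bounds of the right order, without logarithms, for a response that depends on the matrix. Our proof adds observations one at a time while lowering the penalty. This device adapts the martingale interpolation of Cheng & Montanari (2024) and the characteristics of von Soosten & Warzel (2019).

Section 2 gives notation. Section 3 defines the estimates and states the finite sample results. Section 4 analyzes ridge regression, Section 5 proves the upper bounds, and Section 6 proves the lower bounds. Section 7 finds the limiting distribution and the exact constant. Section 8 concludes.

## 2 Notation and definitions

### 2.1 Definitions

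Let $X\sim U[0,1]^d$, and let $\phi$ be a known function with $\int\phi=0$ and $\int\phi^2=1$. Put $x=(\phi(X^1),\dots,\phi(X^d))'$ and $\kappa=\int\phi^4-3$. Uniform and Gaussian coordinates are the main examples. Write
$$f=\beta_0+\beta'x+\eta,\qquad E\eta=0,\quad E(\eta x)=0 .$$
Let $\sigma_{\rm L}^2=|\beta|^2$, $\sigma_{\rm NL}^2=E\eta^2$, $\sigma^2=\sigma_{\rm L}^2+\sigma_{\rm NL}^2$ and $\rho=\sigma_{\rm NL}^2/\sigma^2$.

We observe independent points $X_1,\dots,X_n$ and the values $Y_i=f(X_i)$, with $n\ge2$. The $n\times d$ matrix with rows $x_i'$ is $\mathcal X$. The sample variance of the $Y_i$ is $\hat\sigma^2$.

### 2.2 Moment conditions

Throughout, we assume
$$\int_0^1\phi^8<\infty,\qquad E\eta^4\le M\sigma_{\rm NL}^4. \tag{1}$$
Some condition on $\eta$ is necessary, since otherwise it could live on a set that the sample misses. Constants $c,C>0$ depend only on $\phi$ and $M$, and may change between uses. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

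### 2.3 Two known bounds

For symmetric $A$, Lemma 2.7 of Bai & Silverstein (1998) gives
$$E(x'Ax-\operatorname{tr}A)^4\le C\|A\|^4 . \tag{2}$$
In particular, $E|b'x|^8\le C\|b\|^8$ for every vector or matrix $b$.

Next, consider an $m\times r$ matrix, $m\ge r$, with independent entries distributed as $\phi(X^1)$. Livshyts (2021) shows that its least singular value satisfies
$$P\big(s_{\min}<\varepsilon(\sqrt{m+1}-\sqrt r)\big)\le (C\varepsilon\log(1/\varepsilon))^{m-r+1}+Ce^{-cm} \tag{3}$$
for $0<\varepsilon<1/2$. The subgaussian case, which covers both main examples, is due to Rudelson & Vershynin (2009).

## 3 Regression, quasi-regression and ridge regression

### 3.1 Definitions

Centered, bias corrected quasi-regression estimates $\sigma^2_{\rm NL}$ by
$$T_Q=\hat\sigma^2-\frac1{n(n-1)}\sum_{i\ne l}(Y_i-\bar Y)(Y_l-\bar Y)x_i'x_l .$$
For $\lambda\ge0$, let
$$Z(\lambda)=\min_{b_0,b}\ \sum_{i=1}^n(Y_i-b_0-b'x_i)^2+\lambda|b|^2 .$$
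When $n>d$, the regression estimate is $T_R=Z(0)/(n-d)$.

We index the penalty by a real number $k\ge0$ with $k>d-n$:
$$N=n+k,\qquad \mu=N-d,\qquad\theta=\mu/N,\qquad\lambda(k)=\theta k. \tag{4}$$
Every positive penalty arises from exactly one $k$. For $k>0$, Section 4 shows that
$$F(k)=\frac{N\,Z(\lambda(k))}{n\,\lambda(k)}\quad\text{is close to}\quad\sigma^2+\frac nk\,\sigma_{\rm NL}^2 .$$
Two penalties therefore isolate the nonlinear variation. Define
$$T_{k,\tilde k}=\frac{F(k)-F(\tilde k)}{n/k-n/\tilde k},\qquad T_k=T_{k,2k}.$$

The combined estimate $\hat\sigma_{\rm NL}^2$ is $T_Q$ if $n<d/2$, and $T_R$ if $n>2d$. For the remaining $n$, put $k_0=2|n-d|+2$ and take the grid $k_0,2k_0,4k_0,\dots$ up to $4d$. Let $\hat k$ be the largest grid point with $T_k\ge\hat\sigma^2k^2/d^2$, or $k_0$ if there is none. Use $T_R$ if $n>d$ and $\hat k=k_0$, and otherwise use $T_{\hat k}$.

### 3.2 Statistical efficiency

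Define
$$\nu=\nu(n,d,\rho)=\begin{cases}n-d+d\sqrt\rho,&n>d,\\[2mm] \dfrac{\rho^2n^2d^2}{(d-n+1+d\sqrt\rho)^3},&n\le d.\end{cases}$$

**Theorem 3.1** *Assume (1) and $\rho>0$. For all $n\ge2$, $d\ge1$ and $0<t\le\sqrt\nu$,*
$$P\left(\left|\frac{\hat\sigma_{\rm NL}^2}{\sigma_{\rm NL}^2}-1\right|>\frac t{\sqrt\nu}\right)\le\frac Ct .$$

When $\nu$ is bounded, the estimate $0$ has relative error of the optimal order, by the next result.

**Theorem 3.2** *There are $c,d_0>0$, depending only on $\phi$, with the following property. Let $d\ge d_0$ and $0<\rho\le1/2$, and let $T$ be any estimate. Then*
$$P\big(|T/\sigma_{\rm NL}^2-1|\ge c\min(1,\nu(n,d,\rho)^{-1/2})\big)\ge1/4$$
*for some $f$ that satisfies (1) with $M=4$ and has nonlinear fraction in $[\rho/2,2\rho]$.*

**Theorem 3.3** *Let $n\le d$ and $\rho^*=(d-n+1)^{3/2}/(nd)$. For each $\alpha>0$, there is a test of $\sigma_{\rm NL}=0$ with level $\alpha$ and power at least $1-\alpha$ against every $f$ satisfying (1) with $\rho\ge C_\alpha\rho^*$.*

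*Conversely, for $d\ge d_0$, no test has level $1/4$ and power $3/4$ against all $f$ satisfying (1) with $M=4$ and $\rho\ge c\min(1,\rho^*)$.*

Thus quasi-regression has the optimal order for $n<d/2$, and regression has it when $n-d$ is large and at least $d\sqrt\rho$. The gain comes between these ranges. For $d=10^6$, the value of $\rho^*$ is about $10^{-2}$ at $n=10^5$, about $10^{-6}$ at $n=0.99d$, and $10^{-12}$ at $n=d$. The quasi-regression bound is still $10^{-3}$ at $n=d$. These figures omit constants.

## 4 Accuracy of ridge regression

This section treats a slightly more general objective, so that traces are covered as well. Fix $k$ as in (4), and put
$$\lambda_i=\theta(N-i),\qquad j_i=\max(N-i,\mu).$$
The penalty falls from $\lambda_0=\mu$ to $\lambda_n=\lambda(k)$. For $\mu\ge1$,
$$\sum_{i=1}^n j_i^{-3/2}\le C\mu^{-1/2},\qquad\sum_{i=1}^n j_i^{-2}\le C\mu^{-1}. \tag{5}$$

Let $e_1,\dots,e_n$ be vector responses such that the pairs $(x_i,e_i)$ are independent and
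$$E(x_ie_i')=0,\qquad E|e_i|^2=s,\qquad E|e_i|^4\le8(M+1)s^2 .$$
For a fixed matrix $u$, define
$$H_i(\lambda)=\inf_b\ \sum_{l\le i}|e_l-b'x_l|^2+\lambda\|b\|^2+2\langle u,b\rangle .$$
Write $H_i=H_i(\lambda_i)$ and $h=\mu s+\|u\|^2/\mu$. Then $H_0=-\|u\|^2/\mu$.

**Theorem 4.1** *For $0<t\le\sqrt\mu$,*
$$P\big(|H_n-H_0-n\theta s|>th/\sqrt\mu\big)\le C/t .$$

Because $C$ may be enlarged, it suffices to take $1\le t\le c\sqrt\mu$ and to bound the error by $Cth/\sqrt\mu$. In particular, $\mu$ may be assumed large. We rescale $t$ in this way below without comment.

### 4.1 Adding one observation

Put $S_i=\sum_{l\le i}x_lx_l'$ and $g_i=\sum_{l\le i}x_le_l'-u$. Let
$$A_i=S_i+\lambda_iI,\qquad B_i=A_{i-1}-\theta I=A_i-x_ix_i' .$$
When $B_i$ is positive definite, let
$$b_i=B_i^{-1}g_{i-1},\qquad W_i=|e_i-b_i'x_i|^2,\qquad v_i=s+\|b_i\|^2,\qquad q_i=x_i'B_i^{-1}x_i .$$

We have $H_i(\lambda)=\sum_{l\le i}|e_l|^2-\langle g_i,(S_i+\lambda I)^{-1}g_i\rangle$. Lowering the penalty and then adding observation $i$ gives the identity
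$$H_i-H_{i-1}=-\theta\|b_i\|^2+\theta^2\langle b_i,A_{i-1}^{-1}b_i\rangle+\frac{W_i}{1+q_i}. \tag{6}$$
Write $\theta(1+q_i)=1+\epsilon_i+\zeta_i$, where
$$\epsilon_i=\theta(1+\operatorname{tr}B_i^{-1})-1,\qquad\zeta_i=\theta(q_i-\operatorname{tr}B_i^{-1}).$$

For a constant $K$, call step $i$ *good* if
$$\text{(a) } B_i\succeq\frac{\theta j_i}{K}I,\qquad\text{(b) } |\epsilon_i|\le\frac14,\qquad\text{(c) } \theta v_i\le \frac{Kh}{j_i}.$$
These conditions depend only on the first $i-1$ observations. Let $E_{i-1}$ denote expectation given those observations.

**Lemma 4.1** *Let $1\le t\le\sqrt\mu$. With probability at least $1-C_K/t$, every good step has $|\zeta_i|\le1/4$, and*
$$|H_i-H_0-i\theta s|\le h\Big(\frac t{\sqrt\mu}+2K\sum_{l\le i}\frac{|\epsilon_l|}{j_l}\Big) \tag{7}$$
*for every $i$ such that steps $1,\dots,i$ are good.*

**Proof:** At a good step, $\theta^2\operatorname{tr}B_i^{-2}\le2K/j_i$. Hence (2) gives
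$$E_{i-1}W_i=v_i,\qquad E_{i-1}W_i^2\le Cv_i^2,\qquad E_{i-1}\zeta_i^4\le Cj_i^{-2}. \tag{8}$$
By (5), the probability that some good step has $|\zeta_i|>1/4$ is at most $C/\mu$. Off that event, $|(1+q_i)^{-1}-\theta|\le2\theta(|\epsilon_i|+|\zeta_i|)$. So (6) gives
$$|H_i-H_{i-1}-\theta s-\theta(W_i-v_i)|\le2\theta v_i|\epsilon_i|+2\theta(W_i-v_i)|\epsilon_i|+2\theta W_i|\zeta_i|+K\theta v_i/j_i .$$

Sum over good steps. By (c), the first term on the right gives the sum in (7). The terms $\theta(W_i-v_i)$ and $\theta(W_i-v_i)|\epsilon_i|$ form martingales with variance at most $Ch^2\sum j_i^{-2}\le Ch^2/\mu$. By (8), the last two terms have total expectation at most $Ch\sum j_i^{-3/2}\le Ch/\sqrt\mu$. Doob's and Markov's inequalities finish the proof. □

### 4.2 Proof of Theorem 4.1

We show that all steps are good. Call step $i$ *early* if $N-i\ge\mu/2$, and *late* otherwise.

*Condition (a).* At an early step, $B_i\succeq\lambda_iI\succeq(\theta j_i/2)I$. If there are late steps, apply (3) to the first $i_0=\lfloor d+\mu/2\rfloor$ rows. Except with probability $C/\mu$, we get $S_{i_0}\succeq c\theta\mu I$. Every late step has $j_i=\mu$ and $B_i\succeq S_{i_0}$.

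So (a) holds at all steps with some constant $K_0\ge2$ in place of $K$. Fix $K=130K_0^2$, and work on this event.

*Two bounds for condition (c).* If $u=0$, then $\lambda_i\|b_i\|^2\le H_{i-1}(\lambda_i)\le H_{i-1}$. Also $\theta s\le\mu s/j_i$. Hence, at an early step,
$$u=0,\quad H_{i-1}\le2h\quad\Longrightarrow\quad\theta v_i\le5h/j_i. \tag{9}$$
If $e=0$, then $\|b_i\|^2\le\|B_i^{-1}\|_{\rm op}\langle u,B_i^{-1}u\rangle$. Since $A_{i-1}\preceq2B_i$, at any step
$$e=0,\quad|H_{i-1}|\le2h\quad\Longrightarrow\quad\theta v_i\le4K_0h/j_i. \tag{10}$$

*Condition (b).* Put $\delta_i=\theta(1+\operatorname{tr}A_i^{-1})-1$. Then $\epsilon_i-\delta_{i-1}=\theta^2\operatorname{tr}(A_{i-1}^{-1}B_i^{-1})$, so
$$|\epsilon_i|\le2|\delta_{i-1}|+K_0/j_i. \tag{11}$$

For the early steps, take $u=0$ and let $e_i$ be the $i$th coordinate vector of $R^n$. Then $s=1$, $h=\mu$, and $H_i=i-d+\lambda_i\operatorname{tr}A_i^{-1}$. With $D_i=H_i-i\theta$, this rearranges to
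$$\delta_i=D_i/(N-i).$$
If $|D_{i-1}|$ is at most a small multiple of $\mu$, then step $i$ is good by (9) and (11). As long as that holds, (7) gives
$$|D_i|\le t\sqrt\mu+C\mu\sum_{l\le i}\frac{|D_{l-1}|+1}{j_l^2}. \tag{12}$$
Since $\mu\sum j_l^{-2}\le C$, the discrete Gronwall inequality yields $|D_i|\le Ct\sqrt\mu$. For $t\le c\sqrt\mu$ this closes the induction. Thus $|\epsilon_i|\le Ct\sqrt\mu/j_i$ at all early steps.

For the late steps, take $e=0$ and $u=I$. Then $H_i=-\operatorname{tr}A_i^{-1}$ and $h=d/\mu$. Put $r_i=|H_i-H_0|/h$. Since $\delta_i=-\theta(H_i-H_0)$ and $\theta h\le1$, we have $|\delta_i|\le r_i$. While $r_{i-1}$ is small, step $i$ is good by (10) and (11). Then (7) gives
$$r_i\le\frac t{\sqrt\mu}+C\sum_{l\text{ early}}\frac{|\epsilon_l|}{j_l}+\frac C\mu\sum_{l\le i,\ l\text{ late}}\Big(r_{l-1}+\frac1\mu\Big). \tag{13}$$
The first sum is at most $Ct/\sqrt\mu$, and there are at most $\mu$ late steps. Gronwall's inequality again closes the induction, with $r_i\le Ct/\sqrt\mu$.

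We conclude that, with probability at least $1-C/t$, conditions (a) and (b) hold at every step, and
$$|\epsilon_i|\le Ct\sqrt\mu/j_i,\qquad\sum_i|\epsilon_i|/j_i\le Ct/\sqrt\mu. \tag{14}$$

*General responses.* For any $(e,u)$, (7) and (14) bound the error by $Cth/\sqrt\mu$ as long as (c) holds. For $(0,u)$, this bound and (10) maintain (c) at all steps. For $(e,0)$, the bound and (9) maintain (c) at early steps. This proves the theorem for $(e,0)$ whenever there are no late steps.

If there are late steps, apply the case just proved with $N+\mu$ in place of $N$. That path has no late steps, and its final penalty $\lambda^+$ lies in $[\theta\mu,3\theta\mu]$. For the pair $(e,0)$, it gives $H_n(\lambda^+)\le4\mu s$ except with probability $C/\sqrt\mu$.

At a late step, $S_{i-1}+\lambda^+I\preceq4K_0B_i$, and these matrices commute. Therefore
$$\|b_i\|^2\le16K_0^2\,\frac{H_{i-1}(\lambda^+)}{\lambda^+}\le16K_0^2\,\frac{H_n(\lambda^+)}{\lambda^+}\le\frac{64K_0^2s}{\theta}.$$
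So $\theta v_i\le65K_0^2h/j_i$ for $(e,0)$ at every step.

Finally, $b_i$ for $(e,u)$ is the sum of its values for $(e,0)$ and $(0,u)$. Hence (c) holds for $(e,u)$ at every step, and (7) and (14) give the theorem. □

### 4.3 Fitting the intercept

**Corollary 4.1** *Assume (1) and $N\le20n$. Put $\lambda=\lambda(k)$ and $w=\sigma_{\rm NL}^2+(k/N)^2\sigma_{\rm L}^2$. For $0<t\le\sqrt\mu$,*
$$P\Big(\Big|Z(\lambda)-n\theta\sigma_{\rm NL}^2-\lambda\frac nN\sigma_{\rm L}^2\Big|>t\sqrt\mu\,w\Big)\le\frac Ct .$$

**Proof:** The case $w=0$ is trivial. Let $G(\tau)$ be $H_n$ with $e_i=\eta(X_i)+\tau$ and $u=\lambda\beta$. Shifting $b$ by $\beta$ gives
$$Z(\lambda)=\lambda\sigma_{\rm L}^2+\min_\tau G(\tau).$$
Apply Theorem 4.1 at $\tau=0$ and $\tau=\pm\sqrt w$. Since $G$ is quadratic, we obtain, simultaneously for all $\tau$,
$$\big|G(\tau)-n\theta(\sigma_{\rm NL}^2+\tau^2)+\lambda^2\sigma_{\rm L}^2/\mu\big|\le Ct\sqrt\mu\,(w+\tau^2). \tag{15}$$
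Now $n\theta\ge\mu/20$, which exceeds $Ct\sqrt\mu$ for $t\le c\sqrt\mu$. Minimize over $\tau$, and use $1-\lambda/\mu=n/N$. □

## 5 Accuracy of the combined estimate

**Proposition 5.1** *Assume (1), allowing $\sigma_{\rm NL}=0$. Each of the following holds with probability at least $1-C/t$.*

1. *If $n\le d$ and $0<t\le n$, then $|T_Q-\sigma_{\rm NL}^2|\le t\sigma^2\sqrt d/n$.*
2. *If $n>d$ and $0<t\le\sqrt{n-d}$, then $|T_R-\sigma_{\rm NL}^2|\le t\sigma_{\rm NL}^2/\sqrt{n-d}$.*
3. *If $d/2\le n\le2d$, $k_0\le k\le4d$ and $0<t\le\sqrt k$, then*
$$|T_k-\sigma_{\rm NL}^2|\le\frac t{\sqrt k}\Big(\sigma_{\rm NL}^2+\sigma^2\frac{k^2}{d^2}\Big).$$

**Proof:** Part 1 is known, and we include the short argument. Take $\beta_0=0$ and $\sigma=1$. By (1), $Ef^4\le C$, so $V(\hat\sigma^2)\le C/n$. Also $P(|\bar Y|>1)\le1/n$.

Expanding in $\bar Y$ gives three U-statistics with kernels $y_i\tilde y_l\,x_i'x_l$, where each of $y,\tilde y$ is $f$ or $1$. Their means are $\sigma_{\rm L}^2$, $0$ and $0$. By Cauchy–Schwarz, each kernel has second moment at most $Cd$, and its conditional mean given one observation has second moment at most $C$. So each variance is at most $C(1/n+d/n^2)$, and Chebyshev's inequality applies.

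Part 2 is Corollary 4.1 with $k=0$.

In part 3 we have $\mu\asymp k$, $N\asymp n\asymp d$ and $\lambda(k)\asymp k^2/d$. Corollary 4.1 gives
$$|F(k)-\sigma^2-(n/k)\sigma_{\rm NL}^2|\le Ctwd/k^{3/2},$$
and likewise for $2k$. Subtract and multiply by $2k/n$. □

**Proof of Theorem 3.1:** For $n<d/2$ we have $\nu\asymp\rho^2n^2/d$, and part 1 applies. For $n>2d$ we have $\nu\asymp n-d$, and part 2 applies.

Otherwise, put $k_*=\max(k_0,d\sqrt\rho)$ and note that $\nu\le Ck_*$. Apply part 3 with $t=\sqrt k/8$ at every grid point $k\ge d\sqrt\rho/4$. Require also that $|\hat\sigma^2/\sigma^2-1|\le1/2$. The total failure probability is at most $C/\sqrt{k_*}$.

On this event, no grid point $k\ge2d\sqrt\rho$ has $T_k\ge\hat\sigma^2k^2/d^2$. Every grid point in $[d\sqrt\rho/4,\,d\sqrt\rho/2]$ does. It follows that
$$k_*/4\le\hat k\le2k_*,\qquad\text{and}\qquad \hat k<2d\sqrt\rho\ \text{ unless }\ \hat k=k_0 .$$
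At most four values of $\hat k$ are possible. Apply part 3 to each, now with the $t$ of the theorem. There are three cases.

- If $n\le d$, the error is at most $Ct\sigma^2k_*^{3/2}/d^2\asymp t\sigma_{\rm NL}^2/\sqrt\nu$.
- If $n>d$ and $\hat k>k_0$, it is at most $Ct\sigma_{\rm NL}^2/\sqrt{k_*}$, and $k_*\asymp\nu$.
- If $n>d$, then $\hat k=k_0$ is possible only when $\nu\asymp n-d$, and part 2 applies. □

**Proof of the first part of Theorem 3.3:** If $C_\alpha\rho^*>1$, never reject. By enlarging $C_\alpha$, we may therefore assume that $n$ is large. Then $\sigma^2/2\le\hat\sigma^2\le2\sigma^2$ except with probability $\alpha/2$. Choose $t$ so that the failure probability in Proposition 5.1 is at most $\alpha/2$.

For $n<d/2$, reject when $T_Q>2t\hat\sigma^2\sqrt d/n$. Part 1 gives the level and the power, since $\rho^*\asymp\sqrt d/n$.

For $n\ge d/2$, take $k=\max(k_0,4t^2)$ and reject when $T_k>2t\hat\sigma^2k^{3/2}/d^2$. Part 3 gives the level. It gives the power once $\rho>10tk^{3/2}/d^2$, and this quantity is at most $C_\alpha\rho^*$. □

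## 6 Lower bounds

This section uses random functions that imitate a random effects model. Divide the cube into $J$ slabs of equal volume, and let $\psi$ take independent $N(0,1)$ values on them. For $0\le r<1$, let
$$f=\beta'x+\sqrt r\,\psi,\qquad\beta\sim N(0,(1-r)I/d).$$

Let $J\to\infty$ with $n$ and $d$ fixed. The projection of $\psi$ on the linear functions has expected squared norm at most $(d+1)/J$. So, in probability,
$$\sigma_{\rm NL}^2\to r,\qquad E\eta^4\to3r^2,\qquad\sigma_{\rm L}^2-|\beta|^2\to0 .$$
The sample points lie in distinct slabs with probability tending to one. Hence the law of the data converges in total variation to the law $P_r$ under which, given the points,
$$Y\sim N\big(0,\ (1-r)\mathcal X\mathcal X'/d+rI\big).$$

Let $\omega_1,\dots,\omega_n$ be the eigenvalues of $\mathcal X\mathcal X'/d$, and put
$$\mathcal I(\rho)=\sum_{i=1}^n\frac{(1-\omega_i)^2}{((1-\rho)\omega_i+\rho)^2}.$$
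Given the points, the total variation distance between $P_\rho$ and $P_r$ is at most $2|r-\rho|\,\mathcal I(\rho)^{1/2}$. This follows from Pinsker's inequality when the bound is below one, and is trivial otherwise.

**Lemma 6.1** *Fix $\alpha>0$. For large $d$ and $0<\rho\le1/2$, we have $\mathcal I(\rho)\le C_\alpha\nu/\rho^2$ with probability at least $1-\alpha$. If $n\le d$, then likewise $\mathcal I(0)\le C_\alpha/\rho^{*2}$.*

**Proof:** For $n>2d$, each term is at most $\rho^{-2}$, and $\nu\asymp n$. For $n<d/2$, (3) bounds $\omega_{\min}$ below by a constant, while $E\sum_i(1-\omega_i)^2\le Cn^2/d$. This settles both cases.

Let $d/2\le n\le2d$. With coordinate vectors as responses and $u=0$,
$$H_n(\lambda)=\sum_i\frac{\lambda}{\lambda+d\omega_i}. \tag{16}$$
For $k_0\le k\le d$, Theorem 4.1 gives $H_n(\lambda(k))\le2\mu\le3k$ except with probability $C/\sqrt k$. As $\lambda(k)\ge k^2/(6d)$, this implies
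$$\#\{i:\omega_i\le k^2/(6d^2)\}\le6k .$$
The last inequality is trivial for $k>d$.

Take $k_1=C_\alpha(|n-d|+1+d\sqrt\rho)$. With probability at least $1-\alpha/2$, the inequality holds for all of $k=k_1,2k_1,4k_1,\dots$. Summing over these ranges, and using $k_1\le C_\alpha d$, gives
$$\mathcal I(\rho)\le4n+4\sum_i(\omega_i+\rho)^{-2}\le C_\alpha\Big(\frac{k_1}{(\omega_{\min}+\rho)^2}+\frac{d^4}{k_1^3}\Big).$$

If $n>d$, this is at most $C_\alpha k_1/\rho^2$, as required. If $n\le d$, apply (3) to $\mathcal X'$. It gives $\omega_{\min}+\rho\ge c_\alpha k_1^2/d^2$ with probability at least $1-\alpha/2$. Then $\mathcal I(\rho)\le C_\alpha d^4/k_1^3$, including at $\rho=0$. □

**Proof of Theorem 3.2 and the second part of Theorem 3.3:** Take $r=\rho(1+\delta)$ with $\delta=c\min(1,\nu^{-1/2})$. For small $c$, Lemma 6.1 puts $P_\rho$ and $P_r$ within $1/10$ in total variation. For large $d$, and then large $J$, both priors put probability at least $0.99$ on the stated class of functions. An estimate with relative error below $\delta/4$ identifies the prior. It therefore cannot have that accuracy with probability above $3/4$ throughout the class.

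For testing, compare $P_0$ with $P_r$ for $r=c\min(1,\rho^*)$ in the same way. Under the first prior, $f$ is exactly linear. □

## 7 The critical window

Now let $d\to\infty$, along with a scale $\ell$ such that
$$\ell\to\infty,\qquad\ell/d\to0,\qquad(n-d)/\ell\to\gamma\in R. \tag{17}$$
The function may change with $d$, while $\phi$ and $M$ stay fixed.

### 7.1 Limiting distribution

**Theorem 7.1** *Assume (1) and (17), with $\sigma_{\rm NL}^2\to s_0<\infty$ and $\sigma_{\rm L}^2\ell^2/d^2\to s_1<\infty$. For $a\ge0$ with $a+\gamma>0$, take $k=a\ell$ in (4) and put*
$$\Xi(a)=\ell^{-1/2}\Big(Z(\lambda(k))-n\theta\sigma_{\rm NL}^2-\lambda(k)\frac nN\sigma_{\rm L}^2\Big).$$
*The finite dimensional distributions of $\Xi$ are asymptotically normal, with mean zero and covariance*
$$\frac{2(a+\gamma)(\tilde a+\gamma)}{a+\tilde a+\gamma}\,(s_0+a\tilde as_1)^2 .$$

**Proof:** We repeatedly use, for symmetric $A$ and $B$,
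$$\operatorname{Cov}(x'Ax,x'Bx)=2\operatorname{tr}AB+\kappa\sum_pA_{pp}B_{pp}. \tag{18}$$
Take $t=\mu^{1/5}$ in Section 4.2. With probability tending to one, all steps considered there are good, with $|\epsilon_i|\le\mu^{-1/4}$ and $|\zeta_i|\le1/4$. In the sums below, we insert the predictable indicator that the step is good and $|\epsilon_i|\le\mu^{-1/4}$. Put $\Lambda=1+\log(N/\mu)$, so that $\sum_i1/j_i\le C\Lambda$.

*The leading martingale.* Split $W_i=U_i+R_i$, where $U_i=|b_i'x_i|^2$. By (6),
$$H_i-H_{i-1}-\theta s=\theta(U_i-\|b_i\|^2)+\theta(R_i-s)-\theta(U_i+R_i)\zeta_i+O\big(\theta W_i|\epsilon_i|+\theta W_i\zeta_i^2+\theta v_i/j_i\big).$$
We bound the terms after the first.

- We have $\theta^2E_{i-1}R_i^2\le C\theta^2sv_i\le Ch^2/(Nj_i)$. So the martingale $\sum\theta(R_i-s)$ and the sum $\sum\theta|R_i\zeta_i|$ are $O_P(h\Lambda/\sqrt N)$.
- By (18) and (2), $\theta U_i\zeta_i$ has conditional mean $O(h/j_i^2)$ and second moment $O(h^2/j_i^3)$. Its partial sums are $O_P(h/\mu)$.
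- The terms $\theta W_i\zeta_i^2+\theta v_i/j_i$ have total expectation $O(h/\mu)$.
- The martingale $\sum\theta(W_i-v_i)|\epsilon_i|$ is $O_P(h\mu^{-3/4})$.

Since $\Lambda\sqrt{\mu/N}\to0$, we obtain, uniformly in $i$,
$$\Big|H_i-H_0-i\theta s-\sum_{l\le i}\theta(U_l-\|b_l\|^2)\Big|\le h\Big(o_P(\mu^{-1/2})+C\sum_{l\le i}\frac{|\epsilon_l|}{j_l}\Big). \tag{19}$$

The two choices of $(e,u)$ behind (12) and (13) have $b_ib_i'\preceq B_i^{-1}$ and $b_ib_i'=B_i^{-2}$, respectively. In both cases $\theta\|b_i\|_{\rm op}^2\le Ch/(\mu j_i)$. The conditional variance of $U_i$ is at most $C\|b_i\|^2\|b_i\|_{\rm op}^2$, so for these choices the martingale in (19) is $O_P(h/\mu)$. Thus (12) and (13) hold with $t=o_P(1)$, and they yield $\sum|\epsilon_i|/j_i=o_P(\mu^{-1/2})$.

From now on, take $e_i=\eta(X_i)$ and $u=\lambda(k)\beta$. Then $h=O(\ell)$ and $v_i\le Cd/j_i$. By (15), the linear coefficient of $G$ is $O_P(\sqrt\ell)$, and the quadratic coefficient has order $\ell$. So fitting the intercept changes $Z$ by $O_P(1)$. Therefore
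$$\Xi(a)=\ell^{-1/2}\sum_i\theta\big((b_i'x_i)^2-|b_i|^2\big)+o_P(1). \tag{20}$$

*The kurtosis term.* Put $\Omega=d/\ell$. We show that, for any deterministic sequence of steps $i$,
$$\sum_pb_{i,p}^4=o_P(\Omega^2). \tag{21}$$
Let $\hat b_i=A_i^{-1}g_i$. Then $|\hat b_0|=O(1)$ and $|b_i-\hat b_{i-1}|\le C\sqrt\Omega/\mu$. On our event, the rank one update gives
$$\hat b_i-\hat b_{i-1}=\theta B_i^{-1}(I-x_ix_i')b_i+\theta B_i^{-1}x_ie_i+B_i^{-1}x_iy_i+\theta(A_{i-1}^{-1}-B_i^{-1})b_i,$$
where
$$y_i=(e_i-b_i'x_i)\big((1+q_i)^{-1}-\theta\big)1_{|\zeta_i|\le1/4}.$$

The last three terms each sum to $o_P(\sqrt\Omega)$ in Euclidean norm.

- The second is a martingale difference with second moment at most $C/j_i$, and $\Lambda=o(\Omega)$.
- For the third, $E_{i-1}y_i^2\le C\theta^2v_i\mu^{-1/2}$. By Bessel's inequality, its conditional mean has norm at most $C\mu^{-1/4}\sqrt{v_i}/j_i$. By Hölder's inequality, its second moment is at most
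$$C\theta^2E_{i-1}\big(|B_i^{-1}x_i|^2W_i(|\epsilon_i|+|\zeta_i|)\big)\le C\mu^{-1/4}v_i/j_i .$$
By (5), these bounds sum to $o(\sqrt\Omega)$ and $o(\Omega)$.
- The fourth has norm at most $C\sqrt\Omega/j_i^2$.

The first term is a martingale difference. The conditional fourth moments of its coordinates sum to at most $C\theta^4|b_i|^4\operatorname{tr}B_i^{-4}\le C\Omega^2/j_i^3$. By the Burkholder and Minkowski inequalities, the fourth moments of the coordinates of its partial sum total at most
$$C\Omega^2\Big(\sum_i j_i^{-3/2}\Big)^2\le C\Omega^2/\mu .$$
This proves (21).

*The covariance.* Use tildes for the path with parameter $\tilde a$. Put $m=a+\gamma$ and $\tilde m=\tilde a+\gamma$. Fix $z>0$, let $i=n-\lfloor z\ell\rfloor$, and define
$$\Phi(\lambda)=\sum_{l<i}e_l^2-g_{i-1}'(S_{i-1}+\lambda I)^{-1}\tilde g_{i-1}.$$
This is $H_{i-1}(\lambda)$ for $(e,(u+\tilde u)/2)$, minus $H_{i-1}(\lambda)$ for $(0,(u-\tilde u)/2)$.

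Apply Theorem 4.1 with $i-1$ observations. If $\xi>\max(0,\gamma-z)$ and $\lambda d/\ell^2\to\xi(\xi-\gamma+z)$, it gives
$$\Phi(\lambda)/\ell\ \to\ \xi s_0-m\tilde m\,a\tilde a\,s_1/\xi$$
in probability. The penalties $\lambda_i$ and $\tilde\lambda_i$ correspond to $\xi=m$ and $\xi=\tilde m$.

If $a\ne\tilde a$, then $b_i'\tilde b_i$ is the divided difference of $\Phi$ at these two penalties. If $a=\tilde a$, then $\Phi$ is concave and $|b_i|^2$ is its derivative. Concave functions converging to a differentiable limit have convergent derivatives. In either case,
$$\frac{b_i'\tilde b_i}{\Omega}\ \to\ \frac{s_0+a\tilde as_1}{z+a+\tilde a+\gamma}$$
in probability.

Now $\theta\tilde\theta\,\Omega^2\to m\tilde m$. By (18) and (21), the predictable covariance of the martingales (20) converges to
$$2m\tilde m(s_0+a\tilde as_1)^2\int_0^\infty\frac{dz}{(z+a+\tilde a+\gamma)^2}.$$
Condition (c) supplies the dominating function $C(1+z)^{-2}$. The fourth moments of the increments in (20) sum to $O(1/\ell)$. The martingale central limit theorem (Hall & Heyde 1980, Corollary 3.1) completes the proof. □

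The limit involves neither $\kappa$ nor the form of $\eta$. For example, $Z(0)$ does not depend on $\beta$, so the case $a=0$ gives
$$\frac{Z(0)/\sigma_{\rm NL}^2-(n-d)}{\sqrt{2(n-d)}}\ \Rightarrow\ N(0,1)$$
for all nonlinear functions satisfying (1), provided that $n-d\to\infty$ and $n-d=o(d)$.

### 7.2 The exact constant

Let $\ell=d\sqrt\rho$ in (17), and define
$$\nu_*=\frac{\big(n-d+\sqrt{(n-d)^2+4\rho d^2}\big)^2}{4\sqrt{(n-d)^2+4\rho d^2}} .$$
At $n=d$, this is $d\sqrt\rho/2$. Let $\mathcal F_d$ contain the functions satisfying (1), for a fixed $M\ge4$, whose nonlinear fraction lies within $\rho(1\pm\ell^{-1/4})$.

**Theorem 7.2** *Assume (17) with $\ell=d\sqrt\rho$. Let $a>0$ solve $a(a+\gamma)=1$, and put $k=a\ell$. For every $\varepsilon>0$ and every sequence $f\in\mathcal F_d$,*
$$\sqrt{\nu_*}\,\big(T_{k,(1+\varepsilon)k}/\sigma_{\rm NL}^2-1\big)\Rightarrow N(0,V_\varepsilon),$$
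*where $V_\varepsilon$ depends only on $\varepsilon$ and $\gamma$, and $V_\varepsilon\to2$ as $\varepsilon\to0$. Conversely, for any estimates $T$ and any $z>0$,*
$$\liminf_{d\to\infty}\ \sup_{f\in\mathcal F_d}P\big(\sqrt{\nu_*}\,|T/\sigma_{\rm NL}^2-1|>z\big)\ge P(|N(0,2)|>z).$$

**Proof:** Put $m=a+\gamma$, so that $am=1$ and $\nu_*/\ell\to m^2/(a+m)$. Scale $f$ to have $\sigma_{\rm NL}=1$. Then $s_0=s_1=1$. With $\tilde a=(1+\varepsilon)a$,
$$\sqrt\ell\,(T_{k,(1+\varepsilon)k}-1)=\frac{\Xi(a)/(am)-\Xi(\tilde a)/(\tilde a\tilde m)}{1/a-1/\tilde a}+o_P(1).$$
By Theorem 7.1, the process $\Xi(a)/(a(a+\gamma))$ has limiting covariance $2\Gamma$, where
$$\Gamma(a,\tilde a)=\frac{(1+a\tilde a)^2}{a\tilde a(a+\tilde a+\gamma)}.$$
At $\tilde a=a$ with $am=1$, differentiation gives $\partial_a\partial_{\tilde a}\Gamma=(a+m)/a^2$. As $\varepsilon\to0$, the limiting variance therefore tends to $2a^4(a+m)/a^2=2(a+m)/m^2$. This proves the first claim.

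For the second, use the laws $P_r$ of Section 6 with $r=\rho(1+t/\sqrt{\nu_*})$. Given the points, the responses are independent normal variables in the eigenbasis of $\mathcal X\mathcal X'$. Their variances are those under $P_\rho$ multiplied by $1+t\pi_i$, where
$$\pi_i=\frac{p_i-\rho}{(1-\rho)\sqrt{\nu_*}},\qquad p_i=\frac\lambda{\lambda+d\omega_i},\qquad\lambda=\frac{\rho d}{1-\rho}.$$

The function $H_n$ in (16) is concave, and $\sum p_i^2=H_n(\lambda)-\lambda\,\partial_\lambda H_n(\lambda)$. By Theorem 4.1, $H_n(y\ell^2/d)/\ell$ converges in probability to the positive root $\xi$ of $\xi(\xi-\gamma)=y$. Taking derivatives at $y=1$ gives
$$\frac1\ell\sum_i p_i^2\ \to\ m-\frac1{a+m}=\frac{m^2}{a+m}.$$
Also $\rho\sum p_i+n\rho^2=o_P(\ell)$. Hence $\sum\pi_i^2\to1$ in probability, while $\max|\pi_i|\to0$.

Expanding the normal log likelihood now shows that the family is locally asymptotically normal in $t$, with information $1/2$. The local asymptotic minimax theorem (van der Vaart & Wellner 1996, Theorem 3.11.5) bounds the risk for bowl shaped losses below by that of $N(0,2)$.

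Finally, take $J$ large enough at each $d$ in Section 6. For each fixed $t$, the prior then lies in $\mathcal F_d$ with probability tending to one, gives data within $o(1)$ of $P_r$, and has $\sqrt{\nu_*}(\sigma_{\rm NL}^2/r-1)\to0$ in probability. Applying the bound at $z^+>z$ and letting $z^+\downarrow z$ proves the claim. □

## 8 Conclusions

An exact linear fit does not exhaust the evidence about linearity. Under (1), $n$ random evaluations measure a small nonlinear variation about as well as $\nu$ direct observations of the residual would. Regression and quasi-regression attain this order away from $n=d$. Near $n=d$, a difference of two ridge fits can do much better, at the cost of solving linear systems that quasi-regression avoids.

The finite sample results determine orders of magnitude. The exact constant is proved only in the window (17), for an estimate tuned to the local value of $\rho$. The lower bounds use rough functions with dense linear parts, so prior knowledge of smoothness or sparsity may allow greater accuracy.

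## References

Bai, Z. D. & Silverstein, J. W. (1998), 'No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices', *Annals of Probability* **26**, 316–345.

Cacciapuoti, C., Maltsev, A. & Schlein, B. (2013), 'Local Marchenko–Pastur law at the hard edge of sample covariance matrices', *Journal of Mathematical Physics* **54**, 043302.

Caflisch, R. E., Morokoff, W. & Owen, A. B. (1997), 'Valuation of mortgage backed securities using Brownian bridges to reduce effective dimension', *Journal of Computational Finance* **1**, 27–46.

Cheng, C. & Montanari, A. (2024), 'Dimension free ridge regression', *Annals of Statistics* **52**, 2879–2912.

Dicker, L. H. (2014), 'Variance estimation in high-dimensional linear models', *Biometrika* **101**, 269–284.

Dicker, L. H. & Erdogdu, M. A. (2016), Maximum likelihood for variance estimation in high-dimensional linear models, *in* 'Proceedings of AISTATS 2016'.

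Fleming, N. & Yoshida, Y. (2020), Distribution-free testing of linear functions on $R^n$, *in* 'Proceedings of ITCS 2020'. arXiv:1909.03391.

Hall, P. & Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, Academic Press.

Janson, L., Barber, R. F. & Candès, E. (2017), 'EigenPrism: inference for high dimensional signal-to-noise ratios', *Journal of the Royal Statistical Society, Series B* **79**, 1037–1065.

Kong, W. & Valiant, G. (2018), Estimating learnability in the sublinear data regime, *in* 'Advances in Neural Information Processing Systems 31'. arXiv:1805.01626.

Livshyts, G. V. (2021), 'The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding', *Journal d'Analyse Mathématique* **145**, 257–306.

Mei, S. & Montanari, A. (2022), 'The generalization error of random features regression: precise asymptotics and the double descent curve', *Communications on Pure and Applied Mathematics* **75**, 667–766.

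Misiakiewicz, T. & Saeed, B. (2024), A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

Owen, A. B. (2000), 'Assessing linearity in high dimensions', *Annals of Statistics* **28**, 1–19.

Rudelson, M. & Vershynin, R. (2009), 'Smallest singular value of a random rectangular matrix', *Communications on Pure and Applied Mathematics* **62**, 1707–1739.

van der Vaart, A. W. & Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

Verzelen, N. & Gassiat, E. (2018), 'Adaptive estimation of high-dimensional signal-to-noise ratios', *Bernoulli* **24**, 3683–3710.

von Soosten, P. & Warzel, S. (2019), 'Random characteristics for Wigner matrices', *Electronic Communications in Probability* **24**, paper 75.
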